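# Proximal paths are trajectories of the gradient differential inclusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a proper, lower semicontinuous, convex function on a Hilbert space, with Moreau envelope $f_\lambda$. The proximal point algorithm is normally viewed as an approximation to the inclusion $x'(t)\in-\partial f(x(t))$. We prove that it solves an inclusion of this kind exactly. If the stepsizes are at most $\lambda$, then the polygon through the iterates, with the stepsizes as time increments, solves $x'(t)\in-\partial F(x(t))$ for a convex function $F$ satisfying $f_\lambda\le F\le f$. The function $F$ depends on the starting point and the stepsizes. A similar theorem holds for steepest descent when $\nabla f$ is $L$-Lipschitz and the stepsizes are at most $1/L$. Consequently, any bound on $f(x(T))-f(u)$ in terms of the trajectory and $u$ that holds for the inclusion, for all convex $f$, holds for the proximal point algorithm with the same constants.

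We also characterize, with no smoothness assumption, the curves traced by the inclusion from points of $\mathrm{dom}(\partial f)$. They are the curves that satisfy a forward angle condition and whose tangent has locally finite quadratic variation in an averaged sense. In particular, every compact strongly self-contracted arc of class $C^{1,1/2}$ is traced by a solution for some convex $f$, and the exponent $1/2$ cannot be lowered.

**Key words.** Proximal point algorithm, subdifferential, backward error analysis, Moreau envelope, self-contracted curves.

**Abbreviated title:** Trajectories of the gradient inclusion.

**AMS(MOS) subject classifications:** primary 90C25, 34G25; secondary 47H20, 52A41, 65K10.

## 1 Introduction

Throughout, $H$ is a real Hilbert space, and a *convex function* is a proper, lower semicontinuous, convex function $f:H\to\mathbb R\cup\{\infty\}$. The problem

$$\min_{x\in H}f(x)\tag{1.1}$$

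can be solved in continuous time by following the inclusion

$$x'(t)\in-\partial f(x(t)),\qquad x(0)=x_0\in\overline{\mathrm{dom}(f)}.\tag{1.2}$$

We use the following facts from Brézis [7, Theorems 3.1 and 3.2]. The inclusion has a unique solution. At every $t>0$, and at $t=0$ if $x_0\in\mathrm{dom}(\partial f)$, the solution has the right derivative $-\partial f^0(x(t))$, where $\partial f^0$ denotes the subgradient of least norm. This derivative is right continuous, its norm is nonincreasing, and

$$f(x(s))-f(x(t))=\int_s^t\|x'(r)\|^2\,dr,\qquad s<t.\tag{1.3}$$

In discrete time one uses the Moreau envelope

$$f_\lambda(x)=\min_{z}\Big\{f(z)+\frac1{2\lambda}\|z-x\|^2\Big\}$$

and the point $J_\lambda x$ at which the minimum is attained. The proximal point algorithm is $x_k=J_{\lambda_k}x_{k-1}$. We put $t_k=\lambda_1+\dots+\lambda_k$ and call the piecewise linear curve with $x(t_k)=x_k$ the *proximal path*.

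Güler [14] draws attention to how closely the two methods resemble each other. He shows that the solution of (1.2) satisfies

$$f(x(t))-f(u)\le\frac{\|u-x_0\|^2}{2t}-\frac{\|u-x(t)\|^2}{2t}-\frac t2\|\partial f^0(x(t))\|^2\tag{1.4}$$

for all $u\in H$. He obtains this as a limit of an estimate of the same form for the algorithm [13]. For a minimizer $x^*$ which is the strong limit of $x(t)$, he also proves

$$f(x(t))-f(x^*)\le\Big(\int_0^t\|x(s)-x^*\|^{-2}\,ds\Big)^{-1},\tag{1.5}$$

whose discrete counterpart in [13] carries an extra factor $3/2$. Many more pairs of this kind are collected by Peypouquet and Sorin [17].

There are three established ways to explain the resemblance. The first is by approximation. Proximal paths converge to the solution of (1.2) as the stepsizes tend to zero [8], and error bounds of optimal order are due to Rulla [19] and to Nochetto, Savaré and Verdi [16]. This carries estimates from the algorithm to the inclusion. In the other direction it introduces error terms.

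The second is backward error analysis, which looks for a modified equation solved by the iterates. For steepest descent with stepsize $h$ on a smooth function, the first approximation is the gradient flow of $f+(h/4)\|\nabla f\|^2$; see Barrett and Dherin [4]. The full expansion diverges in general [15, Chapter IX], and its truncations need not be convex.

The third is geometric. Solutions of (1.2) are *self-contracted*: the distance from $x(s)$ to a later point $x(t)$ does not increase as $s$ increases to $t$ [10]. Proximal paths and several related sequences share this property [9, 6]. Durand-Cartagena and Lemenant [12] prove a converse for smooth curves. A $C^1$ arc $\gamma$ is *strongly self-contracted* if $\langle\gamma'(s),\gamma(t)-\gamma(s)\rangle>0$ for $s<t$. They show that such an arc in $\mathbb R^n$, if it is of class $C^{1,\alpha}$ with $\alpha>1/2$, is a reparametrized gradient trajectory of a $C^1$ convex function. This does not apply to polygons.

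The aim of this paper is to show that the resemblance comes from an identity, and to determine all the trajectories of (1.2). In Section 2 we prove that a proximal path with stepsizes at most $\lambda$ is exactly the trajectory of a convex function $F$ with

$$f_\lambda\le F\le f.$$

No change of time or of space is involved. The function $F$ depends on $x_0$ and the stepsizes, and it has the same minimizers as $f$. In Section 3 we give a necessary and sufficient condition for a curve to be traced by (1.2), for some convex $f$, from a point of $\mathrm{dom}(\partial f)$. It shows that the theorem of [12] remains true for $\alpha=1/2$ and fails for every $\alpha<1/2$.

## 2 Proximal paths as trajectories

In this section we construct $F$ and derive some consequences. We treat the proximal point algorithm and steepest descent together, as cases of the relaxed scheme

$$z_k=J_{\lambda_k}x_{k-1},\qquad g_k=\frac{x_{k-1}-z_k}{\lambda_k},\qquad x_k=x_{k-1}-h_kg_k.\tag{2.1}$$

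Here $x_0\in H$ is arbitrary, $\lambda_k,h_k>0$, and $k$ runs over the integers with $1\le k\le N$, where $N\le\infty$. Put $t_0=0$ and $t_k=t_{k-1}+h_k$. The *path* of the scheme is

$$x(t)=x_{k-1}-(t-t_{k-1})g_k,\qquad t\in I_k:=[t_{k-1},t_k].$$

Our assumption on the parameters is

$$h_k\le\lambda_k\quad(k\le N),\qquad\lambda_k-h_k\le\lambda_{k+1}\quad(k<N).\tag{2.2}$$

It holds for the proximal point algorithm, where $h_k=\lambda_k$. It also holds if $\lambda_k$ is constant and $h_k\le\lambda_k$.

For $\rho\ge0$ we use the Pasch–Hausdorff envelope

$$f^{[\rho]}(u)=\inf_z\{f(z)+\rho\|u-z\|\}.$$

It is either identically $-\infty$, or convex and $\rho$-Lipschitz. It is nondecreasing in $\rho$, and $f^{[\rho]}\le f$.

**Lemma 2.1.** *Let $z=J_\lambda x$ and $\rho=\|x-z\|/\lambda$. Then $f^{[\rho]}(u)=f(z)+\rho\|u-z\|$ for every $u$ in the segment $[x,z]$. In particular, $f_\lambda(x)=f^{[\rho]}(x)-\lambda\rho^2/2$.*

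*Proof.* Let $w\in\mathrm{dom}(f)$ and $0<\theta<1$. Comparing $z$ with $(1-\theta)z+\theta w$ gives

$$f(z)+\frac{\|x-z\|^2}{2\lambda}\le(1-\theta)f(z)+\theta f(w)+\frac{\big((1-\theta)\|x-z\|+\theta\|x-w\|\big)^2}{2\lambda}.$$

Differentiating at $\theta=0$, we get $f(z)+\rho\|x-z\|\le f(w)+\rho\|x-w\|$. This is the claim for $u=x$. For $u\in[x,z]$, the Lipschitz property gives

$$f^{[\rho]}(u)\ge f^{[\rho]}(x)-\rho\|x-u\|=f(z)+\rho\|u-z\|.$$

The reverse inequality holds by definition. □

**Theorem 2.2.** *Suppose that (2.2) holds and that $\lambda_k\le\lambda<\infty$ for all $k$. There is a nondecreasing function $\eta$, with $0\le\eta(\rho)\le\lambda\rho^2/2$, such that*

$$F=\sup_{\rho\ge0}\big\{f^{[\rho]}-\eta(\rho)\big\}\tag{2.3}$$

*has the following properties.*

(a) *$F$ is a convex function and $f_\lambda\le F\le f$. It has the same infimum and the same minimizers as $f$, and it is invariant under every surjective isometry that leaves $f$ invariant.*

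(b) *The path of (2.1) solves $x'(t)\in-\partial F(x(t))$, $x(0)=x_0$.*

(c) *If $N<\infty$ and $h_N=\lambda_N$, then $F(x_N)=f(x_N)$.*

*Proof.* Write $r_k=\|g_k\|$.

*Step 1: the speeds decrease.* For $k<N$ put

$$\Delta_k=f^{[r_k]}(x_k)-f^{[r_{k+1}]}(x_k).$$

The point $x_k$ lies on $[x_{k-1},z_k]$. Its distance from $z_k$ is $(\lambda_k-h_k)r_k$, and its distance from $z_{k+1}$ is $\lambda_{k+1}r_{k+1}$. Lemma 2.1 and the definition of the envelope give

$$\begin{aligned}f^{[r_k]}(x_k)&=f(z_k)+(\lambda_k-h_k)r_k^2\le f(z_{k+1})+\lambda_{k+1}r_kr_{k+1},\\ f^{[r_{k+1}]}(x_k)&=f(z_{k+1})+\lambda_{k+1}r_{k+1}^2\le f(z_k)+(\lambda_k-h_k)r_kr_{k+1}.\end{aligned}$$

Therefore

$$(\lambda_k-h_k)r_k(r_k-r_{k+1})\le\Delta_k\le\lambda_{k+1}r_{k+1}(r_k-r_{k+1}).$$

If $r_{k+1}>r_k$, this yields $(\lambda_k-h_k)r_k\ge\lambda_{k+1}r_{k+1}$, which contradicts (2.2). Thus $r_{k+1}\le r_k$ and $0\le\Delta_k\le\frac\lambda2(r_k^2-r_{k+1}^2)$. The numbers

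$$\eta_k=\sum_{k\le i<N}\Delta_i$$

are nonincreasing, have infimum zero, and satisfy $\eta_k\le\lambda r_k^2/2$.

*Step 2: the function $\eta$.* For $t\in I_k$ define

$$e(t)=f^{[r_k]}(x(t))-\eta_k=f(z_k)-\eta_k+r_k\|x(t)-z_k\|.\tag{2.4}$$

The two expressions agree by Lemma 2.1. The two definitions of $e(t_k)$ agree by the choice of $\Delta_k$. Thus $e$ is continuous, with derivative $-r_k^2$ on $I_k$. Put

$$w_\rho(t)=f^{[\rho]}(x(t))-e(t),\qquad\eta(\rho)=\max\Big\{0,\ \sup_tw_\rho(t)\Big\}.$$

The function $\eta$ is nondecreasing. Since $t\mapsto f^{[\rho]}(x(t))$ is $\rho r_k$-Lipschitz on $I_k$ when it is finite,

$$w_\rho\text{ is nondecreasing on }I_k\text{ whenever }\rho\le r_k.\tag{2.5}$$

We claim that $\eta(r_j)=\eta_j$ for every $j$. On $I_j$ we have $w_{r_j}=\eta_j$. On the earlier intervals $w_{r_j}\le\eta_j$ by (2.5). Now let $k>j$, and suppose inductively that $w_{r_j}(t_{k-1})\le\eta_j$. The function

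$$u\mapsto f^{[r_j]}(u)-f(z_k)+\eta_k-r_k\|u-z_k\|$$

is convex on $[x_{k-1},z_k]$, because the last term is affine there. It is at most $\eta_j$ at $x_{k-1}$, and at most $\eta_k\le\eta_j$ at $z_k$. Hence it is at most $\eta_j$ on the whole segment, which contains $x(I_k)$. So $w_{r_j}\le\eta_j$ on $I_k$, and the claim follows.

Next we show that $\eta(\rho)\le\lambda\rho^2/2$. If $\rho\le r_k$ for all $k$, then $\eta(\rho)\le\inf_k\eta_k=0$. Otherwise let $j$ be the first index with $r_j<\rho$. By (2.5), it suffices to bound $w_\rho$ on the intervals $I_k$ with $k\ge j$. There (2.4) gives

$$w_\rho(t)\le\eta_k+(\rho-r_k)\|x(t)-z_k\|\le\frac\lambda2r_k^2+\lambda r_k(\rho-r_k)\le\frac\lambda2\rho^2.$$

*Step 3: the function $F$.* As a supremum of continuous convex functions, $F$ is convex and lower semicontinuous. We have $F\le f$ because $\eta\ge0$. We have $F\ge f_\lambda$ by the last assertion of Lemma 2.1 and the bound on $\eta$. Since $f_\lambda$ and $f$ have the same infimum and minimizers, so does $F$. The envelopes $f^{[\rho]}$ inherit the isometries of $f$, and hence so does $F$. This proves (a).

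The definition of $\eta$ gives $F(x(t))\le e(t)$. Step 2 gives $F\ge f^{[r_k]}-\eta_k$, and the right side is $r_k$-Lipschitz and equals $e(t)$ at $x(t)$ for $t\in I_k$. Consequently

$$F(x(t))=e(t),\qquad F(u)\ge F(x(t))-r_k\|u-x(t)\|\qquad(t\in I_k,\ u\in H).\tag{2.6}$$

Under the assumptions of (c), we have $x_N=z_N$ and $\eta_N=0$. So (c) follows from (2.4) and (2.6).

Finally, let $t$ be interior to $I_k$. By (2.6), the point $x(t)$ minimizes $F+r_k\|\cdot-x(t)\|$. Hence there is $p\in\partial F(x(t))$ with $\|p\|\le r_k$. For small $\delta>0$,

$$-\delta r_k^2=F(x(t+\delta))-F(x(t))\ge-\delta\langle p,g_k\rangle.$$

Thus $\langle p,g_k\rangle\ge\|g_k\|^2\ge\|p\|^2$, which forces $p=g_k=-x'(t)$. This proves (b). □

For the proximal point algorithm, $\Delta_k=f(x_k)-f(x_{k+1})-\lambda_{k+1}\|g_{k+1}\|^2$. Up to a factor $\lambda_{k+1}$, this is the a posteriori error estimator of [16]. Formula (2.3) absorbs these errors into the objective function.

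**Corollary 2.3.** *Let $f$ be convex with an $L$-Lipschitz gradient, and let $x_k=x_{k-1}-h_k\nabla f(x_{k-1})$ with $0<h_k\le\lambda\le1/L$. The piecewise linear curve with $x(t_k)=x_k$ solves $x'\in-\partial F(x)$ for a convex function $F$ such that $F_\lambda\le f\le F$. If $\lambda<1/L$, then*

$$f\le F\le f+\frac{\lambda}{2(1-\lambda L)}\|\nabla f\|^2.$$

*Proof.* There is a convex function $\psi$ with $\psi_\lambda=f$, and its proximal map with parameter $\lambda$ is $I-\lambda\nabla f$ [5, Theorem 18.15]. Steepest descent on $f$ is therefore the scheme (2.1) for $\psi$ with $\lambda_k=\lambda$. Theorem 2.2 gives $f\le F\le\psi$, whence $F_\lambda\le\psi_\lambda=f$.

If $\lambda L<1$, the contraction principle shows that every $u$ has the form $w-\lambda\nabla f(w)$. Then

$$\psi(u)=f(w)-\frac{\|w-u\|^2}{2\lambda}\le f(u)+\|\nabla f(u)\|\,\|w-u\|-\frac{1-\lambda L}{2\lambda}\|w-u\|^2.$$

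Maximizing over $\|w-u\|$ gives the last assertion. □

We can now reverse the limit argument of [14].

**Corollary 2.4 (Transfer principle).** *Fix $T>0$ and a function $\Psi:C([0,T];H)\times H\to(-\infty,\infty]$. Consider the estimate*

$$f(x(T))-f(u)\le\Psi(x(\cdot),u)\qquad\text{for all }u\in\mathrm{dom}(f).\tag{2.7}$$

*If (2.7) holds for every convex $f$ and every solution of (1.2), then it holds for every convex $f$ and every proximal path with $t_N=T$, $N<\infty$. The converse is true if $\Psi$ is upper semicontinuous in its first argument. Both statements remain true if $u$ is restricted to the minimizers of $f$.*

*Proof.* A proximal path is a trajectory of the function $F$ of Theorem 2.2, and

$$f(x_N)-f(u)\le F(x_N)-F(u).$$

The two functions have the same minimizers. This proves the direct statements. For the converse, the proximal paths with constant stepsize $T/N$ converge uniformly on $[0,T]$ to the solution of (1.2) [8]. We pass to the limit using the semicontinuity of $f$ and $\Psi$. □

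For example, the factor $3/2$ in the discrete form of (1.5) can be removed.

**Corollary 2.5.** *Let $x^*$ minimize $f$, and let $x_k$ be the proximal point iterates with arbitrary stepsizes. If $f(x_n)>f(x^*)$, then*

$$f(x_n)-f(x^*)\le\Big(\sum_{k=1}^n\frac{\lambda_k}{\|x_{k-1}-x^*\|\,\|x_k-x^*\|}\Big)^{-1}.$$

*Proof.* Take $F$ from Theorem 2.2 with $N=n$, and put $E(t)=F(x(t))-f(x^*)$. This is positive on $[0,t_n]$. As in [14], we have $E'=-\|x'\|^2$ and $E\le\|x'\|\,\|x-x^*\|$, so that $(1/E)'\ge\|x-x^*\|^{-2}$. On $I_k$, the function $\|x(t)-x^*\|$ lies below its linear interpolant. Integrating, and using $\int_0^1((1-\theta)a+\theta b)^{-2}d\theta=1/(ab)$, gives the result. □

Known tight bounds are recovered without loss. Applying (1.4) to $F$ and letting $t\uparrow t_n$ gives the main estimate of [13].

For steepest descent with $h_k\le\lambda=1/L$, append a step $h_{n+1}=\lambda$ and apply Theorem 2.2 to the function $\psi$ above. Let $x^*$ be a minimizer, and put

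$$q=\|\nabla f(x_n)\|,\qquad\delta=\psi(x_{n+1})-f(x^*)=f(x_n)-f(x^*)-\lambda q^2/2.$$

Convexity of $\psi$ gives $\delta\le q\|x_{n+1}-x^*\|$. Then (1.4), as $t\uparrow t_n+\lambda$, gives

$$\|x_0-x^*\|^2\ge2(t_n+\lambda)\delta+\|x_{n+1}-x^*\|^2+(t_n+\lambda)^2q^2\ge(4t_n+2\lambda)\big(f(x_n)-f(x^*)\big).$$

This is the tight bound of Drori and Teboulle [11]; see also [20].

The inequalities $f_\lambda\le F\le f$ also contain a forward error estimate. For the proximal point algorithm, estimates of this order are known [19, 16].

**Corollary 2.6.** *Under the assumptions of Theorem 2.2, let $x_0\in\mathrm{dom}(f)$ and let $\bar x$ solve (1.2). Then the path of (2.1) satisfies*

$$\|x(t)-\bar x(t)\|^2\le\lambda\big(f(x_0)-f(\bar x(t))\big).$$

*Proof.* For almost every $t$,

$$F(x)\ge f_\lambda(x)\ge f(\bar x)-\langle\bar x',x-\bar x\rangle-\tfrac\lambda2\|\bar x'\|^2,\qquad f(\bar x)\ge F(\bar x)\ge F(x)-\langle x',\bar x-x\rangle.$$

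Adding these gives $\frac d{dt}\|x-\bar x\|^2\le\lambda\|\bar x'\|^2$. Now use (1.3). □

We next show that Theorem 2.2 is sharp in several respects, already for $H=\mathbb R$.

**Proposition 2.7.**

(a) *If $N=\infty$ and (2.2) fails, there are $f$ and $x_0$ for which the path of (2.1) solves no inclusion of the form (1.2).*

(b) *The bound $F\ge f_\lambda$ cannot be replaced by $F\ge f_{\mu\lambda}$ for any constant $0<\mu<1$.*

(c) *In Corollary 2.3, $F$ cannot in general be chosen differentiable, or independent of $x_0$. This is so even if $f$ is $C^\infty$ and we require only that $x(t_k)=x_k$.*

*Proof.* A solution of (1.2) has nonincreasing speed. By (1.3), it cannot return to a point that it has left.

(a) If $f$ is Lipschitz on $\mathbb R$, each step of (2.1) is a continuous map onto $\mathbb R$. So for a given $k$ we can choose $x_0$ with $x_{k-1}=\lambda_k$. If $h_k>\lambda_k$, take $f(u)=|u|$. Then $g_k=1$ and $g_{k+1}<0$, so the path turns back. If $\lambda_k-h_k>\lambda_{k+1}$, take $f(u)=\max\{u,2u\}$. Then $g_k=1$ and $g_{k+1}>1$, so the speed increases.

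(b) Put $s_j=j(j+1)/2$. Let $f$ vanish on $(-\infty,0]$ and have slope $j+1$ on $[s_{j-1},s_j]$ for $j\ge1$. Then $J_1s_j=s_{j-1}$. Consider the proximal path with unit steps from $s_m$. If it is a trajectory of $F$ and $f_\mu\le F\le f$, then $F(0)=0$, and $F(s_m)=\sum_{j\le m}j^2$ by (1.3). But $m\in\partial f(s_{m-1})$ and $f(s_{m-1})=\sum_{j\le m}j(j-1)$, so

$$f_\mu(s_m)\ge f(s_{m-1})+m^2-\frac{\mu m^2}2=F(s_m)+\frac m2\big((1-\mu)m-1\big).$$

This is a contradiction for large $m$.

(c) Take a smooth $f$ with $0\le f''\le1$, $f'=1$ on $(-\infty,0]$, $f'=2$ on $[2,\infty)$, and $f'(1)\ne3/2$. Unit steps from $4$ give $4,2,0,-1,-2$. A solution through these points at times $0,\dots,4$ must have speed $2$ on $(0,2)$ and speed $1$ on $(2,4)$. Thus $F'=2$ on $(0,4)$ and $F'=1$ on $(-2,0)$, so $F$ has a kink. The trajectory of $F$ from $1$ is at $-1/2$ at time $1$, whereas steepest descent gives $1-f'(1)\ne-1/2$. □

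The inner product was used only in the last paragraph of the proof of Theorem 2.2, so the construction works in other spaces. Let $X$ be a reflexive Banach space or a Hadamard space. Convexity is understood along linear segments in the first case and along geodesics in the second. Let $z_k$ be any minimizer of $f+d(x_{k-1},\cdot)^2/(2\lambda_k)$; see [3] for its existence in Hadamard spaces. During $I_k$, let the path move from $x_{k-1}$ toward $z_k$ with speed $r_k=d(x_{k-1},z_k)/\lambda_k$.

Write $|\partial F|(x)=\limsup_{u\to x}(F(x)-F(u))^+/d(x,u)$ for the slope. Following [1], the analogue of (1.2) is

$$\frac d{dt}F(x(t))=-|x'(t)|^2=-|\partial F|(x(t))^2\qquad\text{for almost every }t.\tag{2.8}$$

**Theorem 2.8.** *Theorem 2.2 holds in every reflexive Banach space and every Hadamard space, with (2.8) in place of the inclusion in* (b).

*Proof.* In both settings the distance is jointly convex along segments, so the envelopes $f^{[\rho]}$ are convex. Moreover, $d(\cdot,z)$ is affine on a segment ending at $z$. The proofs of Lemma 2.1 and of Theorem 2.2 up to (2.6), including (a) and (c), therefore apply unchanged. By (2.6), the slope is at most $r_k$ on $x(I_k)$. Along the path $F$ decreases at the rate $r_k^2$ while the speed is $r_k$. So the slope equals $r_k$ for $t$ interior to $I_k$, and (2.8) follows. □

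## 3 Characterization of the trajectories

In this section we determine which curves in $H$ arise from (1.2). We begin with curves whose time parametrization is given. The construction by affine minorants goes back to Rockafellar [18].

**Proposition 3.1.** *Let $x:[0,T)\to H$ be locally Lipschitz, where $T\le\infty$. It solves (1.2) for some convex $f$ if and only if, for almost every $s$,*

$$\langle x'(s),x(t)-x(s)\rangle\ge\int_s^t\|x'(r)\|^2\,dr\qquad\text{for all }t\in(s,T).\tag{3.1}$$

*In that case $f$ can be chosen Lipschitz on $H$.*

*Proof.* Necessity follows from (1.3) and the subgradient inequality.

Conversely, put $\sigma(t)=\int_0^t\|x'\|$. By (3.1) and the Cauchy–Schwarz inequality,

$$\|x'(s)\|\,(\sigma(t)-\sigma(s))\ge\frac{(\sigma(t)-\sigma(s))^2}{t-s}.$$

Hence $\sigma'(s)\ge(\sigma(t)-\sigma(s))/(t-s)$ for almost every $s$. The difference quotient on the right is therefore nonincreasing in $s$, which means that $\sigma$ is concave. So there is a set $S$ of full measure on which (3.1) holds and $\|x'\|$ is bounded and nonincreasing.

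Put $e(t)=-\int_0^t\|x'\|^2$, and for $s\in S$ put

$$a_s(u)=e(s)-\langle x'(s),u-x(s)\rangle.$$

For $t\ge s$, (3.1) gives $a_s(x(t))\le e(t)$. For $t<s$ the same inequality follows from

$$\langle x'(s),x(s)-x(t)\rangle\le\|x'(s)\|\int_t^s\|x'\|\le\int_t^s\|x'\|^2.$$

Thus $f=\sup_{s\in S}a_s$ is a Lipschitz convex function with $f(x(s))=a_s(x(s))$ for $s\in S$. This gives $-x'(s)\in\partial f(x(s))$. □

**Corollary 3.2.** *Let $0=t_0<t_1<\cdots$. A curve that is affine on each $[t_{k-1},t_k]$ solves (1.2) for some convex function if and only if it is a proximal path of some convex function, with stepsizes $t_k-t_{k-1}$. The stepsizes need not be bounded.*

*Proof.* By Theorem 2.2, every finite part of a proximal path satisfies (3.1). Hence so does the whole path. Conversely, suppose that a solution has constant velocity $-g_k$ on $(t_{k-1},t_k)$. Then $g_k\in\partial f(x(t_k))$, because the graph of $\partial f$ is closed. □

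We now allow the parametrization to be chosen freely. A nonconstant solution with $x_0\in\mathrm{dom}(\partial f)$ has positive speed until it reaches a minimizer, if it ever does. Its *orbit* is the part before that time, parametrized by arc length. Every solution is in $\mathrm{dom}(\partial f)$ at all positive times, so the restriction on $x_0$ concerns only the initial instant.

Let $\gamma:[0,\ell)\to H$ be parametrized by arc length, where $0<\ell\le\infty$. Suppose that $\gamma$ has a right derivative $\tau(s)$ of norm one at every $s$. For $s<t$ put

$$p(s,t)=\langle\tau(s),\gamma(t)-\gamma(s)\rangle,\qquad\varepsilon(s,t)=1-\frac{p(s,t)}{t-s}=\frac1{2(t-s)}\int_s^t\|\tau(r)-\tau(s)\|^2\,dr.$$

The *bending* of $\gamma$ on $[0,b]$ is

$$B(b)=\sup\Big\{\sum_{i=1}^m\varepsilon(s_{i-1},s_i):0=s_0<\dots<s_m=b\Big\},\qquad B(0)=0.$$

It is an averaged quadratic variation of the tangent. Appending an interval to a partition shows that

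$$B(s)+\varepsilon(s,t)\le B(t).\tag{3.2}$$

**Theorem 3.3.** *A curve $\gamma:[0,\ell)\to H$, parametrized by arc length, is the orbit of (1.2) for some convex $f$ if and only if it has a unit right derivative everywhere and the following hold for every $b\in(0,\ell)$.*

(A) *There is $c>0$ such that $p(s,t)\ge c\,(\min\{t,b\}-s)$ whenever $0\le s<b$ and $s<t<\ell$.*

(B) *$B(b)<\infty$.*

*In that case $f$ can be chosen Lipschitz on $H$.*

*Proof.* Call a positive nonincreasing function $v$ on $[0,\ell)$ *admissible* if

$$v(s)\,p(s,t)\ge\int_s^tv(r)\,dr\qquad\text{for all }s<t.\tag{3.3}$$

For smooth curves, an inequality of this form, with an exponential solution, is the basis of [12].

Suppose that $\gamma$ is an orbit. The right derivative of the solution is right continuous and nonzero, so $\gamma$ has a unit right derivative everywhere. Let $v(s)$ be the speed at $\gamma(s)$. By (1.3) and the subgradient inequality, $v$ is admissible. This gives (A) with $c=v(b)/v(0)$. It also gives

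$$\varepsilon(s,t)\le1-\frac{v(t)}{v(s)}\le\log\frac{v(s)}{v(t)},$$

so that $B(b)\le\log(v(0)/v(b))$.

Conversely, assume (A) and (B). Choose $0=b_0<b_1<\cdots$ with $b_k\to\ell$. Let $c_k\in(0,1]$ be a constant in (A) for $b=b_{k+2}$. Put

$$K_k=\frac{1600}{c_k^2}\log\frac2{c_k},\qquad M_k=\frac1{c_k(b_{k+2}-b_{k+1})}.$$

Define $v_k(s)=1$ for $s\le b_k$, and

$$v_k(s)=\exp\big(-K_k(B(s)-B(b_k))-M_k(s-b_k)\big)\qquad\text{for }s\ge b_k.$$

The product $v=\prod_kv_k$ is locally finite, so it is positive and nonincreasing. If $b_k\le s<b_{k+1}$ and $r\ge s$, then

$$\frac{v(r)}{v(s)}\le e^{-K_k(B(r)-B(s))}\,e^{-M_k(r-s)}.$$

For $t\le b_{k+2}$, inequality (3.3) now follows from (3.2), (A), and Lemma 5.1 in the Appendix. For $t>b_{k+2}$ we have

$$\frac1{v(s)}\int_s^tv\le\frac1{M_k}\le p(s,t)$$

by (A). Thus $v$ is admissible.

Multiplication by a positive nonincreasing function preserves admissibility. If $\ell<\infty$, we multiply $v$ by $\ell-s$. In either case

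$$\theta(s)=\int_0^s\frac{dr}{v(r)}$$

is then a locally bi-Lipschitz map of $[0,\ell)$ onto $[0,\infty)$. The curve defined by $x(\theta(s))=\gamma(s)$ is Lipschitz, and $x'(\theta(s))=v(s)\tau(s)$ almost everywhere. For this curve (3.3) gives (3.1). Proposition 3.1 completes the proof. □

Condition (B) determines the smoothness threshold for the theorem of [12].

**Corollary 3.4.**

(a) *Let $\gamma:[0,\ell]\to H$ be a strongly self-contracted arc, parametrized by arc length, whose tangent is Hölder continuous with exponent $1/2$. Then $\gamma$ is traced by a solution of (1.2) for some convex $f$. If $H=\mathbb R^n$, then $f$ can be chosen of class $C^1$.*

(b) *There is a strongly self-contracted arc in $\mathbb R^2$, whose tangent is Hölder continuous with every exponent $\alpha<1/2$, that is not traced by a solution of (1.2) for any convex $f$.*

*Proof.* (a) The quotient $p(s,t)/(t-s)$ is positive, and it extends continuously to the diagonal with value one. So it is bounded below by some $c\in(0,1]$. Hölder continuity gives $\varepsilon(s,t)\le M(t-s)$ for some $M$. Apply Lemma 5.1 with $\phi(s)=Ms$. It shows that $v(s)=e^{-(KM+1)s}$ satisfies (3.3), with strict inequality. As in the proof of Theorem 3.3, Proposition 3.1 gives the first assertion.

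For the second we use, as in [12], a theorem of Azagra and Mudarra [2]. Let $C\subset\mathbb R^n$ be compact, let $e:C\to\mathbb R$, and let $G:C\to\mathbb R^n$ be continuous. Suppose that

$$e(y)\ge e(x)+\langle G(x),y-x\rangle\qquad(x,y\in C),$$

with equality only if $G(x)=G(y)$. Then $e$ has a convex $C^1$ extension whose gradient equals $G$ on $C$.

Take $C=\gamma([0,\ell])$, $e(\gamma(s))=-\int_0^sv$, and $G(\gamma(s))=-v(s)\tau(s)$. For $x=\gamma(s)$ and $y=\gamma(t)$, the required inequality is strict when $t>s$, by the strict form of (3.3). It is strict when $t<s$ because $v$ is strictly decreasing.

(b) Divide an interval $[0,\ell_0)$ into consecutive intervals $U_n$, $n\ge2$, of lengths $\ell_n=1/(n\log^2n)$. On $U_n$, let $\vartheta$ be the symmetric tent function that vanishes at the endpoints and has height $\kappa_n=\frac12(n\log n)^{-1/2}$. Put $\vartheta=0$ on $[\ell_0,\ell_0+1]$. Let $\gamma$ have tangent $\tau=(\cos\vartheta,\sin\vartheta)$.

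For every $\alpha<1/2$ the ratios $\kappa_n/\ell_n^\alpha$ are bounded, so $\tau$ is Hölder continuous with exponent $\alpha$. Since $0\le\vartheta\le1/2$, the arc is strongly self-contracted. The value of $\varepsilon$ for $U_n$ is the mean of $1-\cos\vartheta$ over $U_n$. This is at least $\kappa_n^2/9$, and $\sum\kappa_n^2=\infty$.

If a solution traced $\gamma$, then its orbit from the left endpoint of $U_3$ would have infinite bending up to the point $\gamma(\ell_0)$, and would continue beyond that point. This contradicts (B). □

## 4 Discussion

Theorem 2.2 accounts for the resemblance between the inclusion and the two algorithms: taken over all convex functions, their paths are among the trajectories of the inclusion. An estimate of the form (2.7) therefore needs to be proved only in continuous time. Since $F$ lives on the same space as $f$ and has all the symmetries of $f$, the reduction also applies to statements that depend on the dimension or on symmetry. Proposition 2.7(c) shows why the inclusion, rather than a differential equation, is needed even when $f$ is smooth.

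The theorem does not extend as it stands to splitting methods. Apply the projected gradient method with unit step to $(u_1-u_2)^2/4$ on the line $u_2=0$, starting from the infeasible point $(0,2)$. The next iterates are $(1,0)$ and $(1/2,0)$, and the resulting polygon violates (A). We do not know whether accelerated proximal methods have an exact representation by a second order inclusion with a convex potential.

## 5 Appendix

We prove here the estimate used in Theorem 3.3, in the notation of Section 3. Its hypothesis bounds $\varepsilon(s,t)$ by the full increment of a function $\phi$ over $[s,t]$. The difficulty is that (3.3) requires a bound by an average of the increments over $[s,r]$, which can be much smaller.

**Lemma 5.1.** *Let $0<c\le1$, and let $\phi$ be a nondecreasing real function on $[s,t]$. Suppose that*

$$\varepsilon(a,b)\le\phi(b)-\phi(a)\quad(s\le a<b\le t),\qquad p(r,t)\ge c(t-r)\quad(s\le r<t).$$

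*Then, with $K=1600\,c^{-2}\log(2/c)$,*

$$p(s,t)\ge\int_s^te^{-K(\phi(r)-\phi(s))}\,dr.$$

*Proof.* We may assume that $s=0$ and $\phi(0)=0$. Put $u(r)=\|\tau(r)-\tau(0)\|^2$. Fix $R\in(0,t]$, and write

$$D=\int_0^Ru,\qquad\Phi=\int_0^R\phi.$$

We first show that

$$D\le160\,\Phi.\tag{5.1}$$

By hypothesis,

$$\int_a^b\|\tau(r)-\tau(a)\|^2\,dr\le2(b-a)\phi(b)\qquad(0\le a<b\le R).\tag{5.2}$$

In particular,

$$\int_0^{7R/8}u\le2R\,\phi(7R/8)\le16\,\Phi.$$

For the remaining part, let $0<\alpha\le R/8$ and $4\alpha\le\beta\le8\alpha$. We have

$$u(R-\alpha)\le2u(R-\beta)+2\|\tau(R-\alpha)-\tau(R-\beta)\|^2.$$

Integrate this inequality against $d\beta\,d\alpha/(4\alpha)$. The left side gives $\int_{7R/8}^Ru$. On the right, for fixed $\beta\in(0,R]$, the variable $\alpha$ lies in $[\beta/8,\beta/4]$, and $1/(4\alpha)\le2/\beta$. The first term therefore contributes at most $D/2$. By (5.2), with $a=R-\beta$ and $b=R-\beta/8$, the second contributes at most

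$$\int_0^R\frac4\beta\cdot2\beta\,\phi(R-\beta/8)\,d\beta\le64\,\Phi.$$

Thus $D\le D/2+80\Phi$. Since $D\le4R<\infty$, (5.1) follows.

Now let

$$G=\{r\in[0,R]:\|\tau(r)-\tau(0)\|\le c/2\}.$$

This set contains $0$. We have $u>c^2/4$ on $(\sup G,R]$, so $R-\sup G\le4D/c^2$. For $r\in G$,

$$\langle\tau(0),\gamma(r)-\gamma(0)\rangle=r-\frac12\int_0^ru\ge r-\frac D2,$$

and the hypothesis on $p(r,t)$ gives

$$\langle\tau(0),\gamma(t)-\gamma(r)\rangle\ge c(t-r)-\frac c2\|\gamma(t)-\gamma(r)\|\ge\frac c2(t-R).$$

Add these inequalities and let $r\to\sup G$ within $G$. With $\Lambda=800/c^2$, (5.1) yields

$$p(0,t)\ge R-\Big(\frac12+\frac4{c^2}\Big)D+\frac c2(t-R)\ge\int_0^R(1-\Lambda\phi)+\frac c2(t-R).$$

The resulting bound also holds for $R=0$, by hypothesis. Choosing $R=\sup\{r\in[0,t]:\Lambda\phi(r)\le1-c/2\}$, we obtain

$$p(0,t)\ge\int_0^t\max\{1-\Lambda\phi(r),\,c/2\}\,dr.$$

It remains to check that $e^{-Ky}\le\max\{1-\Lambda y,c/2\}$ for $y\ge0$. Put $y_0=(1-c/2)/\Lambda$. Since $K=2\Lambda\log(2/c)$ and $y_0\ge1/(2\Lambda)$, we have $e^{-Ky_0}\le c/2=1-\Lambda y_0$. The inequality follows on $[0,y_0]$ by convexity, and on $[y_0,\infty)$ by monotonicity. □
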